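# The Sample Complexity of Certifying Personalized Recommendations: An Exact Characterization and a Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that personalizes must pool data across users, so its guarantee depends on whether the pooled users really agree. We determine how much data it takes to establish this. In a transductive linear bandit whose preference vector is an arbitrary measurable function of continuous user features, the platform must certify, with confidence $1-\delta$, a policy that is correct for all but a fraction $\alpha$ of users. We characterize the optimal sample complexity of every instance. The lower bound holds at every $\delta$, and one algorithm attains it on all instances as $\delta\to0$. For weak signals and small $\alpha$, the characterization becomes a square law. If $t(u)$ is the classical characteristic time of user $u$ and each user sees $k$ cards, then certifying the best card takes $\mathbb E[t(U)^2](k\alpha)^{-2}\log(1/\delta)$ users, with leading constant one. A weighted residual-variance test attains this value. For homogeneous users with five or more features, a known Lipschitz constant does not lower it. For every card set, a convex program also determines, up to logarithmic factors, the session length needed to certify with a given number of users.

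**Keywords:** pure exploration • transductive learning • user heterogeneity • experimental design • recommender systems

## 1. Introduction

A recommendation platform sees each user for a few impressions and rarely sees the same feature vector twice. To learn a personalized policy, it has to pool users. Cao and Leng (2025) formalize this problem for short-form video platforms as a transductive linear bandit with a user-dependent preference vector. Their adaptive acquisition tree (AAT) estimates the heterogeneity of a bin of users, called its *empirical impurity*, by the residual variance in excess of the noise. It splits the bin when this estimate is large. At zero impurity, their bound reduces to that of Fiez et al. (2019) for a single user. This suggests that a platform should pay only for the heterogeneity that is actually present.

Two obstacles stand in the way. First, the platform does not know that a bin is pure. The guarantees for AAT control impurity through the diameter of the bin, and the all-user bound is exponential in the number of user features. Second, the classical lower bound concerns one preference vector. It says nothing about the cost of ruling out a scattered minority whose tastes differ but cancel on average.

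In this paper, we determine that cost. We assume nothing about how preferences depend on features, and we ask for a policy that is certified for all but a fraction $\alpha$ of users. Our contributions are as follows.

I. We give the exact asymptotic sample complexity of every instance (Theorem 1). The result covers every identification problem with finitely many answers, including the $(K,\varepsilon^H,\varepsilon^L)$-optimal sets of Cao and Leng, and it allows fully adaptive sessions of any fixed length.

II. We prove a square law with a sharp constant (Theorem 2). Suppose that the best card can be found with $t\log(1/\delta)$ impressions when users are *known* to be identical. If they merely *happen* to be identical and each sees one card, then about $(t/\alpha)^2\log(1/\delta)$ impressions are necessary and sufficient, for weak signals and small $\alpha$. Heterogeneity replaces $t^2$ by its population mean, and the number of features does not enter. A reweighted empirical impurity is an optimal statistic (Proposition 1). With five or more features, the lower bound survives a known Lipschitz constant (Theorem 3).

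III. We determine the trade-off between the number of users and the length of a session for every card set, up to logarithmic factors in the length and constant factors in $\alpha$ (Theorem 4). It depends on geometry that classical design ignores. Rotating the exploration cards can leave the classical complexity unchanged and multiply the cost of certification by nearly the card dimension.

Section 2 reviews related work. Section 3 gives the model and the exact characterization. Section 4 presents the algorithm and the square law. Section 5 treats long sessions, and Section 6 concludes. Proofs are in the appendix.

## 2. Literature Review

### 2.1. Multi-armed Bandits

Characteristic times go back to Chernoff (1959). They are known for best-arm identification (Garivier and Kaufmann 2016), for problems with several correct answers (Degenne and Koolen 2019), and for linear and transductive bandits (Soare et al. 2014, Fiez et al. 2019, Degenne et al. 2020).

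With contexts, Russac et al. (2021) and Cho and Kallus (2026) compare arms by their population averages. Li et al. (2022) give instance-optimal bounds relative to a finite policy class. Ding et al. (2026) give stopping rules for finite context sets, with or without linear structure. Wang (2026) finds the exact exponent for certifying policy improvement from logs. In our problem, each user is compared with that user's own optimum and no context repeats. The relevant alternatives therefore become mixtures, which changes the order of the sample complexity.

### 2.2. Inference Without Structural Assumptions

With a known noise variance, honest confidence balls for a regression function can shrink at rate $n^{-1/4}$ and no faster (Li 1989, Robins and van der Vaart 2006). This anticipates the exponent in the square law. Barber (2020) and Lee and Barber (2021) show that, with unknown noise, informative inference requires repeated contexts. We borrow their device of randomizing the function independently on small cells, together with the second-moment method of Ingster and Suslina (2003). For populations of coins or pairs of coins, adaptive repetition is studied by Lee and Valiant (2021) and Zhang et al. (2027). These works do not treat linear designs or give instance-wise constants.

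Our general upper bound uses the reverse information projection (Li 1999, Grünwald et al. 2024). The multiscale sampling behind Theorem 4 is Levin's work-investment strategy (see Goldreich 2014).

## 3. Model

### 3.1. Problem Setup

The exploration cards form a finite set $\mathcal X$ that spans $\mathbb R^d$. Let
$$\Theta=\{\vartheta\in\mathbb R^d:\ |x^\top\vartheta|\le1\text{ for all }x\in\mathcal X\}.$$
Users arrive with independent features $U$ drawn from a known atomless distribution $\mathcal D$ on $\mathbb R^{d_u}$. A *preference function* is any measurable map $\theta:\mathbb R^{d_u}\to\Theta$. Each user stays for a session of $k\ge1$ cards. Showing card $x$ returns $x^\top\theta(U)$ plus independent $N(0,1)$ noise.

There is a finite set $\mathcal S$ of answers and a Borel loss $\ell:\mathcal S\times\mathbb R^d\to\{0,1\}$ that indicates a wrong answer. In the *spotlight* problem, $\mathcal S$ is a target set $\mathcal Z\subset\mathbb R^d$ with at least two cards, and $z$ is correct if it maximizes $z^\top\vartheta$. In the problem of Cao and Leng (2025), an answer is a nonempty set of at most $K$ target cards. It is correct if it contains every card with optimality gap at most $\varepsilon^L$ and none with gap above $\varepsilon^H$.

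We extend $\ell$ linearly to distributions on $\mathcal S$. A *policy* $\pi$ maps features to such distributions,¹ and its error is $\mathcal L(\pi,\theta)=\mathbb E\,\ell(\pi(U),\theta(U))$. An algorithm chooses cards adaptively, stops after $\tau$ users, and returns a policy $\hat\pi$.

**Definition 1** (Validity). Fix $\alpha,\delta\in(0,1)$. An algorithm is *valid* if, for every preference function $\theta$,
$$\mathbb P_\theta\big(\tau<\infty,\ \mathcal L(\hat\pi,\theta)>\alpha\big)\le\delta. \tag{1}$$

**Remark 1.** Requiring (1) only when $\theta$ is a finite axis-parallel decision tree gives the same class of algorithms. Indeed, for any $\theta$ and $\zeta>0$, there is a tree that, outside a set of mass $\zeta$, is within $\zeta$ of $\theta$ and has the same correct answers. For fixed $n$, this gives $\mathbb P_\theta(\tau\le n,\ \mathcal L(\hat\pi,\theta)>\alpha+\zeta)\le\delta+o(1)$ as $\zeta\to0$. Our lower bounds therefore apply to any method that is correct for an unknown number of segments.

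Throughout, $C$ denotes a universal constant. A *design* is a distribution $\lambda$ on $\mathcal X$, and $\|v\|_\lambda^2=\sum_x\lambda_x(x^\top v)^2$.

### 3.2. Certification with User Pooling

A preference function that varies on a very fine scale looks like a population in which users with the same features have different tastes. Such populations lie outside the model, but they determine its complexity.

Formally, a *population* $Q$ is a Markov kernel from features to $\Theta$. Each user draws a hidden preference $\tilde\theta\sim Q(\cdot\mid U)$ and keeps it for the session. Write $\mathcal L(\pi,Q)=\mathbb E\,\ell(\pi(U),\tilde\theta)$.

**Definition 2** (Impurity). The impurity of $Q$ is the error of its best policy:
$$\operatorname{imp}(Q)=\min_\pi\mathcal L(\pi,Q)=\mathbb E\Big[\min_{S\in\mathcal S}\mathbb E[\ell(S,\tilde\theta)\mid U]\Big].$$

A *protocol* $\xi$ is a possibly randomized rule that chooses each card of a session from the user's features and the earlier cards and rewards of that session. Let $P_\theta^\xi$ and $P_Q^\xi$ be the resulting laws of the features, cards, and rewards. Define
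$$D_k(Q)=\sup_\xi\mathrm{KL}(P_\theta^\xi\,\|\,P_Q^\xi),\qquad \frac1{T_k(\theta)}=\inf\{D_k(Q):\operatorname{imp}(Q)>\alpha\}. \tag{2}$$

**Theorem 1** (Exact Sample Complexity).

I. *For every $\delta$ and $\theta$, every valid algorithm satisfies $\mathbb E_\theta\tau\ge T_k(\theta)\log(1/\delta)$.*

II. *There is an algorithm, valid for each input $\delta$, such that for every preference function $\theta$,*
$$\lim_{\delta\to0}\frac{\mathbb E_\theta\tau}{\log(1/\delta)}=T_k(\theta).$$

Thus, finding and certifying a good policy costs exactly as much as rejecting the hypothesis that no good policy exists. The algorithm in part II is not constructive, and its convergence is not uniform in $\theta$. We next evaluate (2) and give an explicit algorithm.

## 4. Algorithm: Weighted Impurity Test

### 4.1. Key Components

**Definition 3** (Individual Complexity). Let $\psi(\vartheta)$ be the least $\psi\ge0$ for which some distribution $p$ on $\mathcal S$ and some design $\lambda$ satisfy
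$$\ell(p,\vartheta')\le\psi\,\|\vartheta'-\vartheta\|_\lambda^2\qquad\text{for all }\vartheta'\in\mathbb R^d. \tag{3}$$
Set $\psi(\vartheta)=\infty$ if there is none.

The tuples $(\vartheta,\psi,p,\lambda)$ satisfying (3) form a closed set. Hence, the minimum is attained when finite, and minimizers can be selected measurably. In the spotlight problem with a unique best card $z^*$, projecting $\vartheta$ onto each half-space of alternatives gives
$$\psi(\vartheta)=\inf_\lambda\max_{z\ne z^*}\frac{\|z^*-z\|^2_{(\sum_x\lambda_xxx^\top)^{-1}}}{((z^*-z)^\top\vartheta)^2}.$$
This is the design value of Fiez et al. (2019) and of Cao and Leng (2025, equations 4 and 7). The classical characteristic time is $t=2\psi$.

Applied at a predicted preference, (3) says that the $\psi$-weighted squared prediction error bounds the error rate. Squared residuals estimate this quantity even though no user returns.

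We also use the design $\lambda^G$ of Kiefer and Wolfowitz (1960), which satisfies
$$\max_{x\in\mathcal X}(x^\top v)^2\le d\,\|v\|^2_{\lambda^G}\qquad\text{for all }v. \tag{4}$$

### 4.2. Algorithm

The inputs are $\eta\in(0,1/20]$ and any predictor $\hat\theta$ fitted on earlier data, such as a tree produced by AAT. Let $(\hat\psi(u),p(u),\lambda(u))$ attain the minimum in Definition 3 at $\hat\theta(u)$, and let $\hat\Psi=\mathbb E\hat\psi(U)^2$. We require
$$kd\le\eta\hat\psi(u)\quad\text{and}\quad\alpha\hat\psi(u)^2\le\hat\Psi<\infty\qquad\text{for all }u. \tag{5}$$
These conditions involve only the predictor.

**Algorithm 1** (Weighted Impurity Test)

1. Set $\mu=\alpha k^2/(2\hat\Psi)$, $c(u)=\mu\hat\psi(u)/k$, and $\tilde\lambda(u)=(1-\eta)\lambda(u)+\eta\lambda^G$.
2. When user $u$ arrives, draw one card $x\sim\tilde\lambda(u)$ and show it $k$ times.
3. With $\bar R$ the average reward, set $W=\sqrt k\,(\bar R-x^\top\hat\theta(u))$ and record the score
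$$Y=(1-4\eta)\mu\alpha+\tfrac12\log(1+2c(u))-c(u)W^2.$$
4. Stop once the scores sum to at least $\log(1/\delta)$, and return the policy $p$.

**Proposition 1.** *Suppose (5) holds.*

I. *Algorithm 1 is valid, however inaccurate $\hat\theta$ is.*

II. *If $\mathbb E\big[\hat\psi(U)\|\theta(U)-\hat\theta(U)\|^2_{\tilde\lambda(U)}\big]\le\eta\alpha$, then*
$$\mathbb E_\theta\tau\le\frac{4\hat\Psi}{(1-10\eta)k^2\alpha^2}\big(\log(1/\delta)+\eta\big).$$

**Remark 2** (Unknown Noise). For even $k$, the noise variance need not be known. A variant in Appendix C is valid for any independent, centered, 1-sub-Gaussian noise. Its leading constant is 8 in place of 4.

### 4.3. Sample Complexity

Write $\psi(u)=\psi(\theta(u))$, $\Psi=\mathbb E\psi(U)^2$, and $\beta(u)=\alpha\psi(u)^2/\Psi$. Let $M$ be the largest number of correct answers of any user. For homogeneous users with a unique correct answer, $\beta\equiv\alpha$ and $M=1$.

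**Theorem 2** (Square Law). *Let $\theta$ take values in $\Theta/2$, let $0<\Psi<\infty$, and let $\eta\in(0,1/20]$. Suppose that for all $u$,*
$$M\beta(u)\le\eta^2\qquad\text{and}\qquad\psi(u)\ge\frac{kd}{\eta^3}\log\frac d{\eta\beta(u)}. \tag{6}$$
*Then*
$$(1-C\eta)\frac{4\Psi}{k^2\alpha^2}\le T_k(\theta)\le(1+C\eta)\frac{4\Psi}{k^2\alpha^2}.$$

The first condition in (6) asks that $\alpha$ be small. The second asks that one session be far too short to learn an individual user. The constant $C$ does not depend on the card sets or on either dimension.

The square arises as follows. A hidden minority of mass $\alpha$ can be arranged to leave every mean reward unchanged, while raising the variance of each card by at most about $\alpha/\psi$. Detecting this takes order $(\psi/\alpha)^2$ single observations. The proof shows that no adaptive protocol finds better evidence.

The next result shows that the square is not an artifact of allowing rough preference functions.

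**Theorem 3** (Known Smoothness). *Consider the spotlight problem with $\mathcal D$ uniform on $[0,1]^{d_u}$ and $d_u\ge5$. Fix $k$, $\delta$, $\alpha\le1/400$, $L_\Theta>0$, and a vector $\theta_0$ with a unique best card. For each $\Delta>0$, take any algorithm that satisfies (1) for all $L_\Theta$-Lipschitz preference functions. On the homogeneous instance $\theta\equiv\Delta\theta_0$,*
$$\liminf_{\Delta\to0}\frac{\mathbb E_\theta\tau}{\psi(\Delta\theta_0)^2}\ge(1-C\sqrt\alpha)\,\frac{4\log(1/\delta)}{k^2\alpha^2}.$$

Theorem 3 applies in particular to guarantees for all users. The single-user rate $\Delta^{-2}$ is available when homogeneity is known in advance. When it must be established from data, the rate is $\Delta^{-4}$.

**Remark 3** (Cost of Learning the Predictor). For weak signals, the sharp constant is attainable at fixed $\delta\le1/2$. Consider the spotlight problem with $\theta=\Delta\theta_0(\cdot)$ and known $\Delta$. Let $\theta_0$ be an unknown measurable map into a known compact set $\Theta_0$ of vectors with unique best cards, and let $\alpha\max_{\Theta_0}\psi^2\le\eta^2\min_{\Theta_0}\psi^2$.

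Show uniformly random cards $X$ to $\lceil\Delta^{-3}\rceil$ pilot users. With $R$ the reward, $(\mathbb EXX^\top)^{-1}XR$ is conditionally unbiased for $\theta(U)$ and has bounded variance. Form a histogram with at most $\Delta^{-1/2}$ cells, from a refining sequence of partitions that generates the Borel sets. Its mean squared error is $O(\Delta^{5/2})+o(\Delta^2)$, and projection onto $\Delta\Theta_0$ at most doubles the pointwise error. Since $\psi$ is continuous on $\Theta_0$, Proposition 1(II) applies with $\hat\Psi=(1+o(1))\Psi$, with probability tending to one over the pilot. The pilot is negligible next to $\Delta^{-4}$.

## 5. Session Length

When sessions are longer than (6) permits, a single unusual user may be recognizable. We now cover all session lengths.

For a population $Q$, let $V=\tilde\theta-\theta(U)$ and $s_x=(x^\top V)^2$. For $r>0$, split the signal $rs_x$ into its parts below and above one:
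$$g_r(u)=\max_x\mathbb E[\min\{rs_x,1\}\mid U=u],\qquad h_r(u)=\max_x\mathbb E[(rs_x-1)_+\mid U=u].$$
Define
$$J(r,\alpha)=\inf\big\{\mathbb E[g_r(U)^2+h_r(U)]:\ \operatorname{imp}(Q)>\alpha\big\}. \tag{7}$$
This program is convex in $Q$, and its value is nondecreasing in $r$. It involves no protocols or likelihoods.

**Theorem 4** (Users Versus Session Length). *Let $\theta$ take values in $\Theta/2$. Let $\alpha\le1/8$, $N\ge1/\alpha$, and $L=\log(kN)$.*

I. *If $J(Lk,8\alpha)<1/N$, then $T_k(\theta)\ge N/C$.*

II. *If $J\big(k/(132L^2),\alpha/2\big)\ge1/N$, then $T_k(\theta)\le26N$.*

Up to the stated factors, certifying with $N\log(1/\delta)$ users requires the session length $r$ at which $J$ reaches $1/N$. Deviations too small to see within one session count quadratically, and larger ones count linearly. Part I covers all adaptive protocols, whereas the proof of part II uses only protocols that fix their cards before the session starts.

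**Example 1** (Rotating the Cards). Let $d$ be a large power of two, and fix $\alpha\le1/18$. Consider the spotlight problem with $\mathcal Z=\{0,e_1,\dots,e_d\}$ and $\theta\equiv-(1,\dots,1)/d$. For any orthonormal basis $\mathcal X$, we have $\psi=d^3$. Indeed, the uniform design gives this value, and the inverse of any design matrix has trace at least $d^2$. Let $k=\lceil C_1d^2\log^2d\rceil$ for a large constant $C_1$.

*Single-topic cards.* Let $\mathcal X=\{e_1,\dots,e_d\}$. Card $0$ is wrong only if some $V_i>1/d$. Averaging over cards gives $J(2d^2,\alpha/2)\ge\alpha/(2d)$. Part II yields
$$T_k(\theta)\le52d/\alpha.$$

*Mixed-topic cards.* Let $\mathcal X$ consist of the rows of a Hadamard matrix divided by $\sqrt d$. Let $V=2e_1/d$ with probability $9\alpha$, and $V=0$ otherwise. The impurity is $9\alpha$, and $s_x\le4/d^3$. Hence, $J(r,8\alpha)\le(36\alpha r/d^3)^2$ for $r\le d^3/4$. Part I with $N=d^2/\log^7d$ yields
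$$T_k(\theta)\ge d^2/(C\log^7d).$$

The two card sets have the same classical complexity. For certification, the first is better by nearly a factor of $d$.

## 6. Conclusion

A personalized policy can be certified for most users with no assumption on how preferences depend on features. We have characterized the cost exactly and shown that, for weak signals and small $\alpha$, it is governed by the square of the classical characteristic time. In that regime, the residual variance proposed by Cao and Leng is an optimal statistic once each user is weighted by individual complexity. Longer sessions reduce the cost by an amount that program (7) describes.

We leave three questions open: an efficient algorithm that attains (2) outside the weak-signal regime, the logarithmic factors in Theorem 4, and the sharp constant under known smoothness when $d_u\le4$.

## Endnote

¹ The lower bounds cover deterministic policies as a special case. Conversely, a randomized policy can be made deterministic by drawing one seed per cell of a fine partition. By Chebyshev's inequality, this changes its error by an arbitrarily small amount with arbitrarily high probability.

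## Appendix A. Preliminaries

We use the following minimax theorem (Fan 1953). Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $B$ be convex. If $f:A\times B\to\mathbb R$ is continuous and concave in its first argument and convex in its second, then $\max_A\inf_Bf=\inf_B\max_Af$.

Policies form a convex weak-* compact subset of an $L^\infty$ space, and so do feature-dependent designs. The same holds for protocols. Represent a protocol by $w_j(u,x_{1:j},r_{1:j-1})$, the product of the conditional probabilities of its first $j$ cards. These functions are characterized by the weak-* closed constraints $w_0=1$, $w_j\ge0$, and $\sum_{x_j}w_j=w_{j-1}$.

The log-likelihood ratio between $P_\theta^\xi$ and $P_Q^\xi$ does not depend on $\xi$ and is at most $k+2\sum_j|r_j|$ in absolute value. Hence, $\mathrm{KL}(P_\theta^\xi\|P_Q^\xi)$ is finite, affine and weak-* continuous in $w$, and convex in $Q$.

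Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is at most the KL divergence and the $\chi^2$ divergence in either order. We also use
$$y-1-\log y\le\frac{(y-1)^2}{2\min\{y,1\}}.$$
If $dP'/dP\ge\kappa$ with $\kappa\in[1/2,1]$, applying this inequality to the density and to its square root gives
$$\mathrm{KL}(P\|P')\le\frac{\chi^2(P'\|P)}{2\kappa},\qquad\mathrm{KL}(P\|P')\le3H^2(P,P'). \tag{8}$$

**Lemma 1** (Unvisited Bins). *Draw a preference function at random, independently on each of $m$ bins of equal mass. Suppose that every fixed policy has expected error at least $\alpha+c$. If an algorithm satisfies (1) for each function drawn and $n/m<c$, then under the mixture,*
$$\mathbb P(\tau\le n)\le\delta+\frac1{m(c-n/m)^2}.$$

*Proof.* Condition on the algorithm's randomness and the first $n$ sessions. On $\{\tau\le n\}$, the policy is now fixed, and the unvisited bins retain their independent prior laws. Their contribution to the error has mean at least $\alpha+c-n/m$ and variance at most $1/m$. Apply Chebyshev's inequality and (1). ∎

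**Lemma 2** (Adaptive Second Moment). *Let $a=(a_x)$ be a random array over a finite action set, with $\mathbb Ea_x=0$, $\mathbb Ea_x^2\le\gamma$, and $a_x^2\le b$, where $0<\gamma\le b$. An adaptive, possibly randomized rule takes $k$ actions, and action $x$ returns $a_x+N(0,1)$. Let $P_0$ be the law of the data when $a=0$, and let $\bar P$ be the law when $a$ is drawn once at the start. For every $q\ge1$,*
$$\chi^2(\bar P\|P_0)\le\tfrac12(k\gamma)^2(b/\gamma)^{1/q}e^{2qkb}.$$

*Proof.* Draw the actions $X_j$ and observations $\epsilon_j$ from $P_0$, and draw $a$ independently. Let $\mathbb E_a$ average over $a$ alone. Put $a_j=a_{X_j}$ and
$$\Lambda_j=\prod_{i\le j}e^{a_i\epsilon_i-a_i^2/2}.$$
Conditioning one step at a time gives $\mathbb E\Lambda_j^\rho\le e^{\rho(\rho-1)jb/2}$ for $\rho\ge1$. By Hölder's inequality, any random variable $y\in[0,\bar y]$ therefore satisfies
$$\mathbb E[\Lambda_j^\rho\,y]\le(\mathbb Ey)^{1-1/q}\,\bar y^{1/q}\,e^{\rho(\rho q-1)jb/2}. \tag{9}$$
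Since $X_j$ is independent of $a$, we have $\mathbb Ea_j^2\le\gamma$. Thus, for $j\le k$,
$$\mathbb E[\Lambda_{j-1}^2a_j^2]\le G:=\gamma(b/\gamma)^{1/q}e^{(2q-1)(k-1)b}.$$
Orthogonality of martingale increments gives
$$\mathbb E(\Lambda_{j-1}-1)^2=\sum_{i<j}\mathbb E[\Lambda_{i-1}^2(e^{a_i^2}-1)]\le(j-1)e^bG.$$

Now let $\bar\Lambda_j=\mathbb E_a\Lambda_j$, so that $\bar\Lambda_k=d\bar P/dP_0$. For standard normal $\epsilon$, the covariance of $e^{s\epsilon-s^2/2}$ and $e^{s'\epsilon-s'^2/2}$ is $e^{ss'}-1$. Expanding this exponential gives
$$\mathbb E(\bar\Lambda_j-\bar\Lambda_{j-1})^2=\sum_{n\ge1}\frac1{n!}\,\mathbb E\big(\mathbb E_a[\Lambda_{j-1}a_j^n]\big)^2.$$
In the term $n=1$, centering lets us replace $\Lambda_{j-1}$ by $\Lambda_{j-1}-1$. By Cauchy–Schwarz, this term is at most $\gamma(j-1)e^bG$. For $n\ge2$, Cauchy–Schwarz gives
$$\big(\mathbb E_a[\Lambda_{j-1}a_j^n]\big)^2\le b^{n-2}\gamma\,\mathbb E_a[\Lambda_{j-1}^2a_j^2],$$
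so these terms total at most $\gamma e^bG/2$. Summing over $j$ yields $\chi^2\le k^2\gamma e^bG/2$, which implies the claim. ∎

**Lemma 3** (Duality). *Let $0<\psi'<\psi(\vartheta)<\infty$, and let $\mathcal S_0$ be the set of answers correct at $\vartheta$. There is a finitely supported measure $\nu$ on $\mathbb R^d$, of mass at most $|\mathcal S_0|$, such that*
$$\int(x^\top(\vartheta'-\vartheta))^2\,d\nu(\vartheta')<\frac1{\psi'}\quad(x\in\mathcal X),\qquad\int\ell(S,\vartheta')\,d\nu(\vartheta')\ge1\quad(S\in\mathcal S_0).$$

*Proof.* As $\nu$ ranges over finitely supported measures, the two families of integrals form a convex cone of vectors $(y,z)$. Suppose this cone misses the open set on which all $y_x<1/\psi'$ and all $z_S>1$. Separation gives $(\lambda,p)\ne0$ such that $\lambda^\top y-p^\top z$ is nonnegative on the cone and nonpositive on the open set.

The second property forces $\lambda,p\ge0$ and $\|\lambda\|_1\le\psi'\|p\|_1$. Normalize so that $\|p\|_1=1$. The first property, applied to point masses, then gives (3) with constant $\psi'$, a contradiction.

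So some $\nu$ satisfies the inequalities. For each $S\in\mathcal S_0$, choose a submeasure of mass one supported where $S$ is wrong. Replace $\nu$ by the atomwise maximum of these submeasures. ∎

## Appendix B. Proof of Theorem 1

**Part I.** Fix $Q$ with $\operatorname{imp}(Q)>\alpha$. Choose a measurable map $\Phi$ such that $\Phi(u,\omega)\sim Q(\cdot\mid u)$ when $\omega$ is uniform on $[0,1]$. Split the feature space into $m$ bins of equal mass, and give each bin $\mathcal B$ an independent uniform seed $\omega_{\mathcal B}$. On $\mathcal B$, let the preference be $\Phi(u,\omega_{\mathcal B})$.

Every fixed policy has expected error at least $\operatorname{imp}(Q)$. The first $n$ sessions can be coupled with sessions from $Q$ so that they agree unless two users share a bin, which has probability at most $n^2/m$. Letting $m\to\infty$ in Lemma 1 gives $\mathbb P_Q(\tau\le n)\le\delta$.

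We may assume $\mathbb E_\theta\tau<\infty$. Given the past, each session follows some protocol. The chain rule and data processing give
$$D_k(Q)\,\mathbb E_\theta\tau\ge\mathrm{kl}\big(\mathbb P_\theta(\tau\le n),\mathbb P_Q(\tau\le n)\big),$$
where kl is the binary divergence. As $n\to\infty$, the right side has limit inferior at least $\log(1/\delta)$. Take the infimum over $Q$.

**Part II.** A *certificate* consists of a policy $\pi$, a protocol $\xi$, and a positive function $F$ of one session. We require that $\log F$ be bounded and that $\mathbb E^\xi_{\theta'}F\le1$ for every preference function $\theta'$ with $\mathcal L(\pi,\theta')>\alpha$. Its *growth* at $\theta$ is $G(\theta)=\mathbb E_\theta^\xi\log F$.

Fix $\theta$ and $0<c<c'<1/T_k(\theta)$. Steps 1 and 2 construct a certificate with $G(\theta)>c$.

*Step 1: the policy and the protocol.* The set $\{Q:D_k(Q)\le c'\}$ is nonempty and convex, and its members have impurity at most $\alpha$. By the minimax theorem, a single policy $\pi$ has error at most $\alpha$ on all of them. Hence, $D_k>c'$ on the convex set $\mathcal A=\{Q:\mathcal L(\pi,Q)>\alpha\}$.

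If $\mathcal A$ is empty, the constant $F=e^{c'}$ suffices. Otherwise, a second application of the minimax theorem gives a protocol $\xi$ with
$$I:=\inf_{Q\in\mathcal A}\mathrm{KL}(P_\theta^\xi\|P_Q^\xi)\ge c'.$$

*Step 2: the function $F$.* This is the reverse information projection argument, included for completeness. Expectations are under $P_\theta^\xi$. The densities $f=dP_Q^\xi/dP_\theta^\xi$ with $Q\in\mathcal A$ form a convex set. Choose $f_n$ in it with $\mathbb E\log f_n\to-I$. By convexity,
$$\mathbb E\log\cosh\Big(\tfrac12\log\frac{f_n}{f_m}\Big)=\mathbb E\log\frac{f_n+f_m}2-\frac{\mathbb E\log f_n+\mathbb E\log f_m}2\longrightarrow0.$$
By Jensen's inequality, $\log f_n$ is Cauchy in $L^1$. Its limit $\log f^*$ has mean $-I$.

Fix any $f$ in the set and $t\in(0,1/2)$. The function $\log((1-t)f_n+tf)$ is 1-Lipschitz in $\log f_n$ and has mean at most $-I$. Passing to the limit gives $\mathbb E\log(1-t+tf/f^*)\le0$. After division by $t$, the integrand is at least $-2$, so Fatou's lemma as $t\to0$ gives $\mathbb E[f/f^*]\le1$.

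It follows that $F=\zeta+(1-\zeta)\min\{1/f^*,1/\zeta\}$ defines a certificate for $\zeta\in(0,1)$. By monotone convergence, its growth exceeds $c$ for small $\zeta$.

*Step 3: countably many certificates suffice.* Preference functions form a separable metric space under the $L^2(\mathcal D)$ distance. Each growth function is continuous by Pinsker's inequality. For each rational $c$, the union of the open sets $\{G>c\}$ over all certificates is therefore a countable union. We obtain a sequence $(\pi_i,\xi_i,F_i)$ with $\sup_iG_i(\theta)\ge1/T_k(\theta)$ whenever $T_k(\theta)<\infty$. Let $B_i>0$ bound $|\log F_i|$.

*Step 4: the algorithm.* In attempt $a=1,2,\dots$, put $h=\log(2^a/\delta)$ and $m=\lceil h^{1/3}\rceil$.

- Run each of the first $m$ certificates on $m$ new users. Let $g_i$ be the average of $\log F_i$ minus $B_im^{-1/4}$.
- Select the index $i$ with the largest $g_i$. If $g_i<1/m$, end the attempt.
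- Otherwise, run certificate $i$ on $\max\{m,\lceil h/g_i\rceil\}$ new users. Stop with $\pi_i$ if their values of $\log F_i$ sum to at least $h$.

By Markov's inequality, attempt $a$ returns a policy with error above $\alpha$ with probability at most $2^{-a}\delta$. So the algorithm is valid.

Fix $\theta$ and $0<c<1/T_k(\theta)$. By Hoeffding's inequality, all $m$ averages are within $B_im^{-1/4}/2$ of their means, except with probability $2me^{-\sqrt m/8}$. On this event, for large $h$, the selected index satisfies
$$c\le g_i\le G_i(\theta)-B_im^{-1/4}/2.$$
Its final test then fails with probability at most $e^{-\sqrt m/8}$.

An attempt never uses more than $m^2+m+mh+1$ users. Thus, as $h\to\infty$, it fails with probability $o(1)$ and has expected length at most $h/c+o(h)$. Summing over the independent attempts gives $\mathbb E_\theta\tau\le(1/c+o(1))\log(1/\delta)$. Let $c\uparrow1/T_k(\theta)$ and use part I, which also covers the case $T_k(\theta)=\infty$. ∎

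## Appendix C. Proof of Proposition 1

By (5), $c(u)\le k/(2\hat\psi(u))\le\eta/2$ and $\mu\alpha\le\eta^2/2$.

**Part I.** Fix $u$ and suppress it from the notation. Let $v=\theta-\hat\theta$, $\sigma=\|v\|^2_{\tilde\lambda}$, and $c'=c/(1+2c)$. A Gaussian integral gives
$$\mathbb E\big[\sqrt{1+2c}\,e^{-cW^2}\mid u,x\big]=e^{-c'k(x^\top v)^2}. \tag{10}$$
By (4), $(x^\top v)^2\le d\sigma/\eta$ for every card. Using $1-e^{-y}\ge y/(1+y)$, we get
$$\sum_x\tilde\lambda_x\big(1-e^{-c'k(x^\top v)^2}\big)\ge\frac{c'k\sigma}{1+c'kd\sigma/\eta}.$$
The right side increases with $\sigma$. By (3), $\sigma\ge\sigma_0:=(1-\eta)\ell(p,\theta)/\hat\psi$, and by (5), $kd\sigma_0/\eta\le1$. The right side is therefore at least
$$\frac{c'k\sigma_0}{1+c'}=\frac{(1-\eta)\mu\,\ell(p,\theta)}{1+3c}\ge(1-4\eta)\mu\,\ell(p,\theta).$$
Averaging over users gives
$$\mathbb Ee^Y\le\exp\big((1-4\eta)\mu(\alpha-\mathcal L(p,\theta))\big).$$
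If the error exceeds $\alpha$, the exponential of the running score is a nonnegative supermartingale. By Ville's inequality, it reaches $1/\delta$ with probability at most $\delta$.

**Part II.** We have $\mathbb E[W^2\mid u]=1+k\sigma$ and $\frac12\log(1+2c)\ge c-c^2$. Hence,
$$\mathbb EY\ge(1-5\eta)\mu\alpha-\frac{\mu^2\hat\Psi}{k^2}=(1-10\eta)\frac{k^2\alpha^2}{4\hat\Psi}.$$
Since $Y\le\eta$, the score at time $\tau\wedge n$ is at most $\log(1/\delta)+\eta$. Apply Wald's identity and let $n\to\infty$. ∎

**The variant in Remark 2.** Let $W_1$ and $W_2$ be $\sqrt{k/2}$ times the average residuals in the two halves of the session. Halve $\mu$, and use the score
$$Y=(1-4\eta)\mu\alpha+\tfrac12\log(1-4c^2)-2cW_1W_2.$$
Given $u$ and $x$, the exponent is linear in each $W_i$. Replacing each in turn by a unit-variance Gaussian with the same mean can therefore only increase $\mathbb Ee^Y$. For Gaussians, the mean of $\sqrt{1-4c^2}\,e^{-2cW_1W_2}$ is the right side of (10), so validity follows as before. Since $\mathbb E[2W_1W_2\mid u]=k\sigma$, the mean score under the hypothesis of part II is at least $(1-C\eta)k^2\alpha^2/(8\hat\Psi)$.

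## Appendix D. Proof of Theorem 2

For the upper bound, run Algorithm 1 with $\hat\theta=\theta$. Condition (6) implies (5). Combine Proposition 1 with Theorem 1(I), and let $\delta\to0$.

For the lower bound, we construct an impure population. Fix $u$, and write $\psi=\psi(u)$, $\beta=\beta(u)$, and $b=d/(\eta\psi)\le\eta^2$. Take $\nu$ from Lemma 3 with $\psi'=\psi/(1+\eta)$. For a given $\mathcal S_0$, one measure works for an open set of pairs $(\vartheta,\psi')$. Countably many measures therefore suffice, and the choice can be made measurable in $u$. Regard $\nu$ as a measure on deviations $v=\vartheta'-\theta(u)$.

*Truncation.* By (4),
$$\int\max_x(x^\top v)^2\,d\nu\le(1+\eta)d/\psi.$$
Deleting the atoms with $\max_x(x^\top v)^2>b$ thus removes mass at most $2\eta$. Multiply what remains by $(1+\eta)\beta/(1-2\eta)$, and call the result $\nu'$. Its total mass is at most $2\eta^2$. For each answer correct at $\theta(u)$, it gives mass at least $(1+\eta)\beta$ to deviations that make this answer wrong.

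*Centering.* Add an atom of mass $\eta$ at $v_0=-\eta^{-1}\int v\,d\nu'$. Put the remaining mass, which is at least $1-2\eta$, at zero. This defines the law of a centered deviation $V$. We have $(x^\top v_0)^2\le b$, and Cauchy–Schwarz gives
$$\eta(x^\top v_0)^2\le2\eta\int(x^\top v)^2\,d\nu'.$$
Therefore, for every $x$,
$$(x^\top V)^2\le b,\qquad\mathbb E(x^\top V)^2\le\gamma:=(1+8\eta)\beta/\psi.$$
In particular, $\theta(u)+V\in\Theta$. Let $Q(\cdot\mid u)$ be its law.

*Impurity.* An answer that is wrong at $\theta(u)$ is wrong with probability at least $1-2\eta$. So every answer is wrong with probability at least $(1+\eta)\beta(u)$. Since $\mathbb E\beta(U)=\alpha$, we have $\operatorname{imp}(Q)\ge(1+\eta)\alpha$.

*Information.* Subtract $x^\top\theta(u)$ from the rewards. Apply Lemma 2 with $a_x=x^\top V$ and $q=\eta^{-1}\log(d/(\eta\beta))$. Then $(b/\gamma)^{1/q}\le e^\eta$, and $qkb\le\eta$ by (6). The atom at zero lets us use (8) with $\kappa=1-2\eta$. For every protocol,
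$$\mathrm{KL}\big(P_\theta^\xi(\cdot\mid u)\,\|\,P_Q^\xi(\cdot\mid u)\big)\le(1+C\eta)\frac{k^2\beta(u)^2}{4\psi(u)^2}. \tag{11}$$
Finally, $\mathbb E[\beta(U)^2/\psi(U)^2]=\alpha^2/\Psi$, so $D_k(Q)\le(1+C\eta)k^2\alpha^2/(4\Psi)$. ∎

## Appendix E. Proof of Theorem 3

Put $\eta=\sqrt\alpha$ and $\psi=\psi(\Delta\theta_0)=\psi(\theta_0)/\Delta^2$. We may pass to a sequence $\Delta\to0$ along which $\mathbb E_\theta\tau=O(\Delta^{-4})$, since otherwise the limit inferior is infinite.

Construct the deviation of Appendix D at $\theta_0$ with $\beta=\alpha$, and multiply it by $\Delta$. The spotlight loss is scale invariant. So, for small $\Delta$, the resulting $V$ has all the properties established there, with $b=O(\Delta^2)$.

Choose $\zeta\in(0,1/2)$ with $(1-2\zeta)^{d_u}(1+\eta)>1$. Divide the feature space into $m\asymp\Delta^{-d_u}$ cubes of side $w=1/\lfloor1/(A\Delta)\rfloor$, where $A$ is a large constant. Draw independent copies $V_{\mathcal B}$ of $V$, and on cube $\mathcal B$ set
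$$\theta'(u)=\Delta\theta_0+\phi(u)V_{\mathcal B},\qquad\phi(u)=\min\Big\{1,\frac{\operatorname{dist}(u,\partial\mathcal B)}{\zeta w}\Big\}.$$
For $A$ large enough, independently of $\Delta$, every realization is $L_\Theta$-Lipschitz. Every fixed policy has expected error at least $(1-2\zeta)^{d_u}(1+\eta)\alpha$.

Let $n=\lceil\Delta^{-17/4}\rceil$, and write $\bar{\mathbb P}$ for the mixture law. Lemma 1 gives $\bar{\mathbb P}(\tau\le n)\le\delta+o(1)$, while Markov's inequality gives $\mathbb P_\theta(\tau\le n)\to1$.

Let the algorithm show a fixed card after it stops. Let $Z_i\ge0$ be the conditional divergence of session $i$ between $\mathbb P_\theta$ and $\bar{\mathbb P}$, given the past and $U_i$. The chain rule and data processing yield
$$\mathbb E_\theta\sum_{i\le\tau\wedge n}Z_i\ge\log(1/\delta)-o(1). \tag{12}$$
On a first visit to a cube, the proof of (11) applies to the array $\phi(U_i)x^\top V$. It gives $Z_i\le(1+C\eta)k^2\alpha^2/(4\psi^2)$.

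For repeat visits, condition on $U_1,\dots,U_n$, and let $n_{\mathcal B}$ count the visits to $\mathcal B$. The likelihood ratio factorizes over cubes. Under $\mathbb P_\theta$, the noise in the other cubes serves only as independent randomization. The expected sum of $Z_i$ over visits to $\mathcal B$ is therefore the divergence of one adaptive experiment of length $kn_{\mathcal B}$, whose actions are feature–card pairs.

If $kn_{\mathcal B}b\le1$, Lemma 2 with $q=1$ and (8) bound this divergence by $C(kn_{\mathcal B}b)^2$. Otherwise, convexity bounds it by $kn_{\mathcal B}b/2$, which is again at most $C(kn_{\mathcal B}b)^2$. Moreover,
$$\mathbb E\sum_{\mathcal B}n_{\mathcal B}^2\mathbf 1\{n_{\mathcal B}\ge2\}\le2\,\mathbb E\sum_{\mathcal B}n_{\mathcal B}(n_{\mathcal B}-1)\le\frac{2n^2}m.$$
All repeat visits together thus contribute $O(\Delta^4n^2/m)=O(\Delta^{1/2})$ to (12). The bound on first visits now gives the claim. ∎

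## Appendix F. Proof of Theorem 4

Throughout, $s_x\le4$ and $L\ge2$.

**Part I.** Let $r=Lk$. Choose $Q$ with $\operatorname{imp}(Q)>8\alpha$ and $\mathbb E[g_r^2+h_r]<1/N$. Let $B$ be an independent variable equal to $1$, $-1/3$, or $0$ with probabilities $1/8$, $3/8$, and $1/2$. Note that $\mathbb EB=0$.

Let $Q'$ be the population with deviation $BV$. It is supported on $\Theta$, because $\theta\in\Theta/2$ and $|x^\top V|\le3/2$. Also, $\operatorname{imp}(Q')\ge\operatorname{imp}(Q)/8>\alpha$.

Fix $u$ and a protocol, and subtract $x^\top\theta(u)$ from the rewards. Clip $x^\top V$ to $[-r^{-1/2},r^{-1/2}]$, and let $a_x$ be $B$ times the clipped value. Then $a$ is centered, and
$$a_x^2\le\frac1r,\qquad\mathbb Ea_x^2\le\frac{g_r(u)}r,\qquad\mathbb E(Bx^\top V-a_x)^2\le\frac{h_r(u)}r.$$
Let $P_0$, $\bar P$, and $P'$ be the session laws for the mean arrays $0$, $a$, and $(Bx^\top V)_x$. Lemma 2 with $q=L$ gives
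$$H^2(P_0,\bar P)\le C\,g_r(u)^{2-1/L}.$$
(If $g_r(u)=0$, then $a=0$ and this is immediate.)

Next, let $y_j=(BX_j^\top V-a_{X_j})^2\le4$, and use the notation from the proof of Lemma 2. Joint convexity of the divergence, followed by (9) with $\rho=1$ and $q=L$, gives
$$H^2(\bar P,P')\le\frac12\sum_{j\le k}\mathbb E[\Lambda_{j-1}y_j]\le\frac k2\Big(\frac{h_r(u)}r\Big)^{1-1/L}4^{1/L}e^{1/2}\le C\,h_r(u)^{1-1/L}.$$
The last step uses $(4Lk)^{1/L}\le C$.

Since $dP'/dP_0\ge1/2$, inequality (8) and the triangle inequality for $H$ yield
$$\mathrm{KL}(P_0\|P')\le C\big(g_r(u)^{2-1/L}+h_r(u)^{1-1/L}\big).$$
Average over $u$ and apply Jensen's inequality. We obtain $D_k(Q')\le CN^{-1+1/L}\le Ce/N$.

**Part II.** Let $r=k/(132L^2)$ and $\epsilon_0=1/(26N)$. Suppose, for a contradiction, that some $Q$ has $\operatorname{imp}(Q)>\alpha$ and $D_k(Q)\le\epsilon_0$.

*Step 1: small deviations.* Show user $u$ a card attaining $g_r(u)$, repeated $k$ times. Let $W$ be $\sqrt k$ times the average residual relative to $\theta$. Given $V$, the statistic $e^{-W^2/2}\in[0,1]$ has mean $2^{-1/2}e^{-ks_x/4}$. Since $r\le k/4$, the conditional total variation distance between the two session laws is at least $2^{-1/2}(1-e^{-1})g_r(u)$. Pinsker's inequality gives
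$$\mathbb Eg_r(U)^2\le3\epsilon_0. \tag{13}$$

*Step 2: large deviations.* Write $f_x=(rs_x-1)_+$. We claim that every feature-dependent design $\lambda$ satisfies
$$\mathbb E\min\{1,\lambda(U)^\top f\}\le12\epsilon_0. \tag{14}$$
If $4r\le1$, then $f=0$. Otherwise, use the following protocol. At each level $j=0,\dots,\lfloor\log_2(4r)\rfloor$, draw $2^{j+1}$ cards independently from $\lambda(u)$, and show each $n_j=\lceil32Lr2^{-j}\rceil$ times. This draws at most $16r$ cards, and the number of impressions is at most
$$64Lr(1+\log_2(4r))+16r\le132L^2r=k.$$
Fill the rest of the session arbitrarily. Raise an alarm if, for some drawn card, $\sqrt{n_j}$ times the absolute average residual is at least $\sqrt{8L}$.

Under $\theta$, the alarm has probability at most $32re^{-4L}\le\epsilon_0$. Under $Q$, a card drawn at level $j$ with $2^j\le rs_x<2^{j+1}$ raises the alarm with probability at least $1/2$. Let $m_j$ be the $\lambda(u)$-mass of such cards. Given $u$ and $V$, the alarm has probability at least
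$$1-\prod_j(1-m_j/2)^{2^{j+1}}\ge1-e^{-\lambda(u)^\top f/2}\ge\tfrac13\min\{1,\lambda(u)^\top f\}.$$
On the other hand,
$$P_Q^\xi(\text{alarm})\le2P_\theta^\xi(\text{alarm})+2H^2(P_\theta^\xi,P_Q^\xi)\le4\epsilon_0.$$
This proves (14).

*Step 3: trimming.* For $y\ge0$, we have $\min\{1,y\}=\min_{\phi\in[0,1]}(1-\phi+\phi y)$. Apply the minimax theorem to (14), over designs and measurable functions $\phi(U,V)\in[0,1]$. This gives a function $\phi$ with
$$\mathbb E(1-\phi)+\mathbb E\max_x\mathbb E[\phi f_x\mid U]\le13\epsilon_0.$$
Let $Q'$ keep the deviation $V$ with probability $\phi$ and replace it by zero otherwise. The impurity falls by at most $13\epsilon_0\le\alpha/2$, so $\operatorname{imp}(Q')>\alpha/2$.

Under $Q'$, the function $g_r$ is no larger than before, and $\mathbb Eh_r(U)\le13\epsilon_0$. With (13), this gives $J(r,\alpha/2)\le16\epsilon_0<1/N$, contrary to the hypothesis. Hence, $T_k(\theta)\le26N$. ∎
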